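# Planning with Exogenous Inputs Requires Superpolynomially Many Samples with Three Controlled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many problems in reinforcement learning and operations research have a small controlled state, driven by a complicated process that actions do not affect. For optimal stopping, the simplest such problem, a simulator of that process is known to give any fixed accuracy with a number of calls polynomial in the horizon $T$. We show that this guarantee does not extend to general problems with a bounded number of controlled states. With four controlled states and three actions, deciding whether the optimal failure probability is $0$ or nearly $1$ requires $T^{\Omega(\log\log T)}$ calls. Three controlled states already rule out a fully polynomial approximation scheme, and two do so if the number of actions may grow. With $m$ controlled states the bound is $T^{\Omega(m\log\log T)}$, and for scenario-tree methods it is $T^{\Omega(m\log T)}$. The bounds are unconditional and allow unlimited computation. They also give lower bounds for optimal switching and for online matching with correlated arrivals.

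## 1. Introduction

Sequential decisions are often made in the presence of prices, demands or weather that the decision maker cannot influence. These problems are modeled as Markov decision processes (MDPs) with *exogenous inputs* (Dietterich et al. 2018, Sinclair et al. 2023). The exogenous state may be an entire history, available only through a simulator. The *controlled* state is often tiny. A power plant, for example, may be off, on standby or running.

In a general MDP, planning from a simulator needs a number of calls exponential in the horizon (Kearns et al. 2002). The hard instances hide a reward behind one of exponentially many action sequences. Exogenous structure removes this obstacle, because one sampled path of the inputs reveals the outcome of every action sequence. What remains is the difficulty of acting without seeing the future.

For optimal stopping, which has two controlled states, this difficulty can be overcome. Goldberg and Chen (2018) approximate the value of any bounded, path-dependent stopping problem to any fixed accuracy in time polynomial in the horizon. Their result raises a basic question:

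> If the number of controlled states is bounded, do polynomially many simulator calls suffice for near-optimal planning, whatever the exogenous process?

We answer this question in the negative, with the following results.

1. **A bounded number of controlled states.** With three states and three actions, error $\sqrt T/10$ requires $T^{\Omega(\log\log T)}$ calls. With four states, the same bound holds at error $1/4$ when the total cost lies in $[0,1]$. The exponent grows linearly with the number of states (Theorem 6.3).
2. **Scenario trees.** Methods that fix their sampling tree in advance need $T^{\Omega(m\log T)}$ calls with $m\ge3$ states (Theorem 6.3).
3. **Many actions.** With two states and $A$ actions, $T^{\Omega(\log\log A)}$ calls are needed (Theorem 6.4). A general scheme polynomial in $A$, $T$ and $1/\varepsilon$ therefore exists only for a single controlled state.
4. **Applications.** Optimal switching with five modes has no fully polynomial scheme (Corollary 7.1). Online matching with correlated arrivals needs $\exp(\Omega(\varepsilon^{-1/4}))$ calls for error $\varepsilon$ per arrival, even at maximum degree three (Corollary 7.2).

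The construction exploits a choice that needs almost no controlled state, namely *when* to act. We hide the right moment so that a planner can find it only by binary search, and each comparison in the search requires solving another instance of the same kind. One level of this recursion multiplies the number of calls by order $\log T$. It shrinks the gap between good and bad instances by only a constant factor, so there is room for order $\log T$ levels.

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 studies one level of the recursion as a static query problem, and Section 5 composes the levels. Section 6 turns the result into lower bounds for planning. Section 7 gives the applications and Section 8 concludes.

## 2. Related Work

**Simulation Methods for Path-Dependent Control.** The scheme of Goldberg and Chen (2018) uses $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ sampled paths for payoffs in $[0,1]$. Chen (2021) extends the approach to a bounded number of stops. Cetin et al. (2025) treat online packing with general correlations at error $\varepsilon$ per period. Their number of simulated paths per decision is independent of the horizon but exponential in a power of $1/\varepsilon$. For a fixed number of stages, polynomial bounds are known for classes of stochastic programs (Swamy and Shmoys 2012) and for nested expectations (Syed and Wang 2023). These are all upper bounds, and our results limit how far they can be extended.

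**Exogenous Inputs and Planning Lower Bounds.** Guarantees for MDPs with exogenous inputs typically depend on the number of exogenous states (Wan et al. 2024), assume that the inputs are irrelevant to the task (Efroni et al. 2022), or contain a bias due to planning in hindsight (Sinclair et al. 2023). The lower bound of Kearns et al. (2002) uses actions that reach exponentially many states. Shapiro and Nemirovski (2005) argue that multistage programs are intractable, based on the sample sizes that arise in the analysis of conditional sampling. To our knowledge, no superpolynomial lower bound against all planners was known for a bounded number of controlled states.

**Interactive Proofs and Recursive Query Problems.** Our construction uses several classical ideas.

- Stochastic control can be viewed as a game against nature (Papadimitriou 1985), here with a finite-state verifier (cf. Dwork and Stockmeyer 1992).
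- Reducing one claim to a randomly chosen subclaim is the idea of the sum-check protocol (Lund et al. 1992, Meir 2013).
- Multiplying query cost through a tree of hidden values follows recursive Fourier sampling (Bernstein and Vazirani 1997).
- The scheme in Section 4.2 is the secret sharing of Shamir (1979), concatenated with the Hadamard code.

The new ingredient is the timing scheme of Section 4.1. It has an unbounded query cost per level, yet needs only three states and three actions.

## 3. Background

An MDP with exogenous inputs has a horizon $T$, finite sets of exogenous states, controlled states and actions, and initial states $x_0,s_0$. At step $t\in\{0,\dots,T-1\}$, the controller has observed everything so far. It chooses an action $a_t$ and pays $c_t(x_t,s_t,a_t)\in[0,1]$. The system then moves according to

$$x_{t+1}\sim P_t(\cdot\mid x_t),\qquad s_{t+1}=f_t(x_t,s_t,a_t,x_{t+1}).$$

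Let $V^*$ be the least expected total cost over all randomized, history-dependent policies. An instance is *normalized* if its total cost is at most $1$ on every trajectory.

The planner knows everything except $P$. A *simulator call* takes any pair $(t,x)$ and returns a fresh sample from $P_t(\cdot\mid x)$. A simulator that returns whole paths saves at most a factor $T$. We consider two tasks.

- *Estimation with error $\varepsilon$:* output a number within $\varepsilon$ of $V^*$ with probability at least $2/3$.
- *Control with error $\varepsilon$:* choose the actions of one episode online, calling the simulator at any time, with expected total cost at most $V^*+\varepsilon$.

A task *requires $N$ calls* on a class of instances if every planner that solves it on the whole class makes at least $N$ calls in expectation on some instance. Computation is not restricted.

A *scenario-tree method* is an estimator that fixes a rooted tree in advance, possibly at random. It places $x_0$ at the root and fills each other node by one call at its parent. It may then process the samples in any way.

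## 4. Hiding a Label in One Level

This section involves no control. We encode a label as a table of labels in such a way that few entries carry no information about it.

A *sharing scheme* has a finite label set $Z\supseteq\{0,1\}$ and a finite position set $\Omega$. Its randomness consists of two independent, finitely valued variables, a *location* $J$ and a *mask* $U$. Together with a label $z$, they determine a table $\Phi_z:\Omega\to Z$. For each value $j$ of $J$, some nonempty subsets of $\Omega$ are declared *revealing for $j$*, and every superset of a revealing set is revealing. We require two properties.

1. **(Hiding)** If $B$ is not revealing for $j$, the law of $(\Phi_z(\omega))_{\omega\in B}$ given $J=j$ does not depend on $z$.
2. **(Leak rate $\beta$)** For every $z$ and every randomized algorithm that adaptively reads entries of $\Phi_z$, the set $B$ of positions read satisfies
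$$\Pr(B\text{ is revealing for }J)\le\beta\,\mathbb E|B|.$$

### 4.1. The Timing Scheme

Fix integers $q\ge2$ and $\ell\ge1$, and put

$$n=4^\ell,\qquad Z=\mathbb Z_q,\qquad \Omega=\mathbb Z_q^{\,nq}.$$

Divide the indices $1,\dots,nq$ into $n$ consecutive blocks of length $q$. The location $J$ is a uniformly random block. The mask $U$ assigns an independent uniform element of $\mathbb Z_q$ to every word of length less than $nq$. Let $i^*$ be the unique index in block $J$ with $i^*\equiv z\pmod q$, and define

$$\Phi_z(\omega)=U(\omega_1,\dots,\omega_{i^*-1})+\omega_{i^*}\pmod q. \tag{1}$$

The label is thus encoded in the time at which the entry becomes determined.

For distinct words, let $d(\omega,\omega')$ be the first index at which they differ. A set is revealing for $j$ if it contains two words with $d(\omega,\omega')$ in block $j$.

**Lemma 4.1 (Timing Scheme).** *The timing scheme is hiding and has leak rate $1/\ell$. Moreover, a fixed set $B$ is revealing for $J$ with probability at most $|B|/n$.*

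Appendix A.1 gives the proof. Informally, two entries are independent if their words separate before block $J$, and equal if they separate after it. Each new entry therefore supplies at most one comparison with $J$, and order $\log n$ comparisons are needed to find it.

### 4.2. The Polynomial Scheme

Let $h\ge2$ be a power of two and $\mathbb F$ the field with $2h$ elements. Fix a nonzero $\mathbb F_2$-linear map $\lambda:\mathbb F\to\{0,1\}$. Take $Z=\{0,1\}\subset\mathbb F$ and $\Omega=(\mathbb F\setminus\{0\})\times\mathbb F$. The location is constant. The mask $U$ is a uniformly random polynomial of degree less than $h$ with $U(0)=0$, and

$$\Phi_z(\alpha,\gamma)=\lambda\big(\gamma\,(z+U(\alpha))\big). \tag{2}$$

A set is revealing if it has at least $h$ elements.

**Lemma 4.2 (Polynomial Scheme).** *The polynomial scheme is hiding and has leak rate $1/h$.*

*Proof.* By interpolation, the values of $U$ at any $h-1$ distinct nonzero points are independent and uniform. The same holds for $z+U$, which gives hiding. The leak rate is Markov's inequality. ∎

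## 5. Hiding a Label in a Tree

We now apply a scheme recursively. Consider the tree whose nodes at depth $j$ are the elements of $\Omega^j$, for $0\le j\le k$. Each internal node $v$ has an independent *seed* $(J_v,U_v)$. The root has a label $z_\varnothing\in\{0,1\}$. The label of a child $v\omega$ is

$$z_{v\omega}=\Phi_{z_v}(\omega),\quad\text{computed with the seed of }v.$$

Let $F:\Omega^k\to Z$ give the labels of the leaves. An algorithm reads values of $F$ and must recover the root label.

Given the locations and a set $Q$ of leaves, we classify the nodes from the bottom up. A leaf is *open* if it lies in $Q$. An internal node $v$ is open if

$$B_v=\{\omega: v\omega\text{ is open}\}$$

is revealing for $J_v$. All other nodes are *closed*. Enlarging $Q$ never closes a node.

**Lemma 5.1 (Closed Nodes).** *Fix $Q$ and all locations, and let $v$ be closed. Give $v$ the label $z$ and generate the labels below it using random masks. The joint law of the labels of the leaves of $Q$ in the subtree of $v$ does not depend on $z$.*

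*Proof.* We use backward induction on the depth. For a closed leaf there are no such labels.

For an internal node, the subtrees of the children are independent given the labels of the children. By induction, the law contributed by a closed child does not depend on its label. The joint law is therefore determined by the law of the labels of the open children. Since $B_v$ is not revealing for $J_v$, the hiding property shows that this law does not depend on $z$. ∎

**Theorem 5.2 (Composition).** *Consider a hiding scheme with leak rate $\beta$. Suppose an algorithm outputs the root label with probability at least $2/3$, for each root label in $\{0,1\}$. When the root label is $1$, the set $Q$ of leaves that it reads satisfies*

$$\mathbb E|Q|\ge\beta^{-k}/3.$$

*For the timing scheme, if $Q$ is independent of the seeds, then $\mathbb E|Q|\ge n^k/3$.*

*Proof.* Write $\Pr_z$ and $\mathbb E_z$ for probability and expectation under root label $z$.

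**Step 1: One node.** We show that every internal node $v$ satisfies

$$\Pr\nolimits_1(v\text{ is open})\le\beta\,\mathbb E_1|B_v|. \tag{3}$$

Condition on all seeds outside the subtree of $v$ and on all locations strictly below $v$. This fixes $z_v$ and every leaf label outside the subtree. The seed of $v$ and the masks below $v$ keep their original law.

We construct a local algorithm that reads entries of the table of $v$ and simulates the given algorithm. Requests outside the subtree are answered with the fixed labels. Suppose a new leaf in the subtree of a child $v\omega$ is requested. The local algorithm adds it to the current set $Q$ and determines whether $v\omega$ is now open. This needs only locations strictly below $v$.

- If $v\omega$ is open, the local algorithm reads $z_{v\omega}$, unless it has already done so. It samples the answer from its conditional law given $z_{v\omega}$ and the earlier answers in that child's subtree.
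- If $v\omega$ is closed, Lemma 5.1 shows that the same conditional law does not depend on $z_{v\omega}$. The local algorithm samples from it without reading anything.

The children's subtrees are independent given their labels. The simulation therefore reproduces the joint law of the transcript and the seed of $v$. The set of positions that the local algorithm reads is exactly $B_v$, so the leak rate gives (3).

**Step 2: All nodes.** Let $N_j$ be the number of open nodes at depth $j$. Summing (3) over depth $j$ gives $\mathbb E_1N_j\le\beta\,\mathbb E_1N_{j+1}$. Hence

$$\Pr\nolimits_1(\text{the root is open})=\mathbb E_1N_0\le\beta^k\,\mathbb E_1|Q|. \tag{4}$$

**Step 3: The root must be opened.** Fix the algorithm's coins and all locations. A complete transcript occurs exactly when $F$ takes the recorded values on the recorded set $Q$. If the root is closed for that set, Lemma 5.1 shows that the transcript has the same probability under both root labels. Summing over transcripts and averaging,

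$$\Pr\nolimits_1(\text{output }1,\text{ root closed})=\Pr\nolimits_0(\text{output }1,\text{ root closed})\le\tfrac13.$$

Since $\Pr_1(\text{output }1)\ge2/3$, the root is open with probability at least $1/3$. With (4), this proves the first claim.

If $Q$ is independent of the seeds, then $B_v$ is independent of $J_v$. The last part of Lemma 4.1 then gives (3) with $\beta=1/n$, and Steps 2 and 3 are unchanged. ∎

## 6. Lower Bounds in Reinforcement Learning

The previous section shows that the root label is expensive to learn. We now build an MDP whose optimal cost reveals it.

### 6.1. The Hard Instances

Take the timing scheme and fix all seeds and the root label. A leaf is a word of $L=knq$ symbols. The episode consists of $R$ *rounds* of $L+1$ steps each, and any remaining steps are free of cost.

**Exogenous process.** The exogenous state is a pair $(w,y)$, where $w$ is a word of length at most $L$ and $y\in\mathbb Z_q$. A round starts with $w$ empty and $y=0$. Each of its first $L$ steps appends an independent uniform symbol to $w$. When $w$ reaches length $L$, the same transition sets $y=F(w)$. The last step resets the state. All rounds use the same $F$.

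A simulator call at any state can thus be answered by reading at most one value of $F$.

**Controlled process.** The $2q-1$ controlled states are

$$\mathrm{wait}(c)\ \text{ for }c\in\mathbb Z_q\setminus\{0\},\qquad \mathrm{hold}(c)\ \text{ for }c\in\mathbb Z_q.$$

We call $c$ the controller's *claim*. The $q+1$ actions are *pass* and *bet $a$*, for $a\in\mathbb Z_q$.

Every round starts in $\mathrm{wait}(1)$, and its first $L$ steps form $k$ *phases* of $nq$ steps. In step $i$ of a phase, the action is chosen first and the symbol $\omega_i$ is drawn afterwards. The rules are as follows.

1. In $\mathrm{wait}(c)$, at an index $i\equiv c\pmod q$, betting $a$ leads to $\mathrm{hold}(a+\omega_i)$. In the last block, passing at this index counts as betting $0$.
2. In all other cases the action has no effect.
3. As part of the last transition of each of the first $k-1$ phases, $\mathrm{hold}(c)$ becomes $\mathrm{wait}(c)$ if $c\ne0$.
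4. In the last step of the round, the controller pays $1$ if its claim is neither $0$ nor $y$. There are no other costs.

A controller with a nonzero claim therefore bets exactly once in a phase. The claim $0$ persists until the round ends. None of these rules depends on the seeds or on the root label.

After $j$ phases, the symbols of the round spell a node $v\in\Omega^j$. We call the claim $c$ *false* if $c\notin\{0,z_v\}$. The initial claim is false exactly when the root label is $0$. The controller pays exactly when its final claim is false.

**Lemma 6.1 (Completeness).** *If the root label is $1$, then $V^*=0$.*

*Proof.* The seeds are fixed, so a policy for this instance may depend on them. Suppose a phase starts at node $v$ with claim $c=z_v\ne0$. The index $i^*$ of node $v$ is congruent to $c$, so betting is possible there. Pass until $i^*$ and then bet $U_v(\omega_1,\dots,\omega_{i^*-1})$. By (1), the new claim equals the label of the next node. A claim of $0$ stays $0$. The claim is therefore never false. ∎

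**Lemma 6.2 (Soundness).** *Let $\rho=(1-1/q)^2$. If the root label is $0$, then under any policy each round costs $1$ with conditional probability at least $\rho^k$, given the preceding rounds.*

*Proof.* It suffices to show that a false claim is still false after one phase with conditional probability $\rho$.

Condition on the history at the start of a phase at node $v$, with claim $c\notin\{0,z_v\}$. Let $\tau$ be the index of the bet, $C$ the new claim and $Y$ the label of the next node. Since $\tau\equiv c$ and $i^*\equiv z_v$, we have $\tau\ne i^*$.

The event $\{\tau=i\}$ and the value bet are determined before $\omega_i$ is drawn. On that event, $C$ is uniform given everything before $\omega_i$. Likewise, $Y$ is uniform given everything before $\omega_{i^*}$, and is determined once $\omega_{i^*}$ is drawn. For any $c',y\in\mathbb Z_q$,

$$
\begin{aligned}
\Pr(C=c',Y=y)
&=\sum_{i<i^*}\frac{\Pr(\tau=i)}{q^2}+\sum_{i>i^*}\frac{\Pr(\tau=i,\,Y=y)}{q}\\
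&=\frac{\Pr(\tau<i^*)}{q^2}+\frac{\Pr(\tau>i^*,\,Y=y)}{q}\\
&=\frac1{q^2}.
\end{aligned}
$$

The last equality holds because $\{\tau>i^*\}$ is the complement of $\{\tau<i^*\}$, and is therefore determined before $\omega_{i^*}$. Exactly $(q-1)^2$ pairs have $c'\notin\{0,y\}$. ∎

### 6.2. A Bounded Number of States and Actions

**Theorem 6.3 (Main Lower Bound).** *There are absolute constants $c_0,T_0>0$ with the following property. Let $T\ge T_0$, $3\le m\le T^{1/32}$ and $q=\max\{2,\lfloor m/2\rfloor\}$. Consider instances with horizon $T$, at most $m$ controlled states and $q+1$ actions.*

*(a) Estimation and control with error $\sqrt T/10$ each require $T^{c_0m\log\log T}$ calls.*

*(b) If $m\ge4$, the same bound holds on normalized instances with error $1/4$.*

*(c) In both settings, a scenario-tree method requires $T^{c_0m\log T}$ calls.*

*Proof.* We have $2q-1\le m$ and $q-1\ge m/5$. Choose

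$$\ell=\Big\lfloor\frac{\log_2T}{16}\Big\rfloor,\qquad k=\Big\lfloor\frac{(q-1)\ln T}{8}\Big\rfloor,\qquad R=\lceil T^{3/4}\rceil.$$

Then $n\le T^{1/8}$. For large $T$, this gives $L+1\le T^{3/16}\ln T\le T^{1/4}/8$, so the rounds occupy at most $T/4$ steps. Moreover,

$$\rho^k=\Big(1+\frac1{q-1}\Big)^{-2k}\ge e^{-2k/(q-1)}\ge T^{-1/4}.$$

If the root label is $1$, then $V^*=0$ by Lemma 6.1. If it is $0$, Lemma 6.2 shows that the cost of every policy stochastically dominates a binomial variable with mean $\mu=R\rho^k\ge\sqrt T$. Both statements hold for every value of the seeds.

*(a)* Suppose a planner makes at most $N$ calls in expectation on every instance. We use it to recover the root label.

Given an estimator, answer $1$ exactly when the estimate is below $\sqrt T/2$. This is correct with probability at least $2/3$.

Given an online planner, simulate one episode using $T$ further calls. Answer $1$ exactly when its cost is below $\sqrt T/2$. For fixed seeds, the planner is a randomized policy, since its own calls are independent of the episode's future symbols. Under label $1$, the error probability is at most $1/5$ by Markov's inequality. Under label $0$, it is at most $4/\mu\le1/3$ by Chebyshev's inequality for the binomial variable.

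In either case, Lemma 4.1 and Theorem 5.2 give

$$N+T\ge\ell^k/3.$$

Since $k\ln\ell=\Omega(m\log T\log\log T)$, part (a) follows.

*(b)* Add an absorbing state with no cost, entered at the first payment. There are now $2q\le m$ states, and the total cost is $0$ or $1$. Under label $1$ we still have $V^*=0$. Under label $0$, every policy pays with probability at least

$$1-(1-\rho^k)^R\ge1-e^{-\sqrt T}.$$

Comparing the estimate, or the cost of one episode, with $1/2$ recovers the label with probability at least $2/3$. The bound follows as in (a).

*(c)* The words generated by a scenario-tree method consist of fresh uniform symbols, placed on a tree chosen in advance. They are independent of the seeds. Theorem 5.2 gives $N\ge n^k/3$, and $k\ln n=\Omega(m\log^2T)$. ∎

Dividing all costs by $T$ normalizes the instances in (a). With three states and three actions, there is consequently no scheme polynomial in $T$ and $1/\varepsilon$, even on normalized instances. With four states, part (b) rules out every bound of the form $g(\varepsilon)\,T^{g(\varepsilon)}$, which is the form of the guarantee of Goldberg and Chen (2018).

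### 6.3. Two Controlled States

When many actions are available, the controller can specify a whole table in one step. The waiting states are then unnecessary.

**Theorem 6.4 (Two States).** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $A$ and $T$. With two controlled states and $A$ actions, estimation and control with error $\sqrt T/10$ each require $T^{c_1\log\log A}$ calls. With three controlled states, the same bound holds on normalized instances with error $1/4$.*

*Proof.* Use the polynomial scheme, with $h$ the largest power of two such that $h^2\le\log_2A$. A round has $k+1$ steps. Each of the first $k$ steps draws a uniform position $(\alpha,\gamma)\in\Omega$. The exogenous process reveals the leaf label $y$ as before.

The controlled state is a claim $s\in\{0,1\}$, equal to $1$ at the start of a round. An action is a polynomial $a$ of degree less than $h$ with $a(0)=0$. There are $(2h)^{h-1}\le2^{h^2}\le A$ such actions. The next state is

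$$s'=\lambda\big(\gamma\,(s+a(\alpha))\big).$$

In the last step of the round, the controller pays $1$ if $s\ne y$.

If $s=z_v$, the action $a=U_v$ keeps the claim equal to the label, by (2). If $s\ne z_v$, then $s+a-z_v-U_v$ is a nonzero polynomial of degree less than $h$, whatever the action. It is nonzero at more than half of the $2h-1$ values of $\alpha$. For each such $\alpha$, the next claim differs from the next label for half of the values of $\gamma$. The conclusions of Lemmas 6.1 and 6.2 therefore hold with $\rho=1/4$.

Take $k=\lfloor(\log_2T)/8\rfloor$ and $R=\lceil T^{3/4}\rceil$. Then $R(k+1)\le T$ and $R\rho^k\ge\sqrt T$. The tests from the proof of Theorem 6.3, together with Lemma 4.2 and Theorem 5.2, give $N+T\ge h^k/3$. Finally, $\log h=\Omega(\log\log A)$. ∎

With one controlled state, $V^*=\sum_t\mathbb E\min_a c_t(x_t,s_0,a)$. The greedy policy is then optimal, and ordinary Monte Carlo estimates its cost with polynomially many calls. Taking $A=T$ in Theorem 6.4 shows that no larger number of controlled states admits a scheme polynomial in $A$, $T$ and $1/\varepsilon$.

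## 7. Applications

In optimal switching and in matching, decisions have deterministic effects. We first rewrite a round of Section 6.1 in that form.

Add $q$ states $\mathrm{ready}(0),\dots,\mathrm{ready}(q-1)$, and replace step $i$ of a phase by the following $q+1$ moves.

- In the first move, $\mathrm{wait}(c)$ with $c\equiv i\pmod q$ may move to $\mathrm{ready}(0)$. In the last block it must do so.
- In each of the next $q-1$ moves, $\mathrm{ready}(a)$ may move to $\mathrm{ready}(a+1)$ if $a<q-1$.
- The symbol $\omega_i$ is then revealed. In the final move, $\mathrm{ready}(a)$ must move to $\mathrm{hold}(a+\omega_i)$.

Rule 3 becomes a separate forced move. A state may stay in place unless a move is forced, and no other moves are allowed.

The controller has the same choices as before, so Lemmas 6.1 and 6.2 still apply. There are $3q-1$ states. At each move, every state has at most two allowed successors and at most two allowed predecessors.

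### 7.1. Optimal Switching

In optimal switching (see, e.g., Carmona and Ludkovski 2008), the controlled states are operating modes and the action is the next mode. We allow the switching costs to depend on the exogenous state.

**Corollary 7.1 (Optimal Switching).** *For optimal switching with five modes, estimation and control with error $\sqrt T/10$ each require $T^{\Omega(\log\log T)}$ calls.*

*Proof.* Take $q=2$ and charge $1$ for every move that is not allowed. Make the reset to $\mathrm{wait}(1)$ a separate forced move at the start of each round. A round becomes at most four times longer, so the rounds in Theorem 6.3 still fit in the horizon.

The policy of Lemma 6.1 still pays nothing. Given any policy and any round, consider a policy that copies it until its first disallowed move in that round, and makes only allowed moves. The original policy pays at least $1$ in the round whenever the copy ends with a false claim. Under root label $0$, this has conditional probability at least $\rho^k$. The proof of Theorem 6.3(a) now applies. ∎

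### 7.2. Online Stochastic Matching

In online bipartite matching, $H$ vertices arrive one at a time. Each may be matched on arrival to a free offline neighbor, for a reward of $1$. The neighborhoods are determined by an observed exogenous process, for which the planner has a simulator. The benchmark is the best *online* policy. In the fractional relaxation, an arrival may be split among its neighbors.

**Corollary 7.2 (Online Matching).** *For all sufficiently small $\varepsilon$, there is a class of matching instances of maximum degree three on which estimation and control with error $\varepsilon H$ each require $\exp(\Omega(\varepsilon^{-1/4}))$ calls. The same holds for the fractional relaxation.*

Appendix A.2 gives the proof, which represents the controlled state by a free offline vertex. The instances are online packing problems in which each period has at most four options and each option uses at most one resource. The dependence on $1/\varepsilon$ in the packing scheme of Cetin et al. (2025) therefore cannot be made polynomial, or even quasi-polynomial, in general.

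## 8. Conclusion

A bounded number of controlled states does not make simulation-based planning polynomial. With three actions, three states rule out a fully polynomial scheme, and four rule out polynomial cost at fixed accuracy (Theorem 6.3). With many actions, each of these numbers drops by one (Theorem 6.4).

We do not prove a matching upper bound, so the true exponent for adaptive planners may exceed $m\log\log T$. Our bounds also give no superpolynomial lower bound for two controlled states with boundedly many actions, a class that includes optimal stopping.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

**Hiding.** Fix $J=j$ and a set $B$ that is not revealing for $j$. Group the words of $B$ by their first $(j-1)q$ symbols.

Two words in the same group also agree throughout block $j$, so they have the same entry by (1). Words in different groups have different prefixes of length $i^*-1$, so they use different values of $U$. The groups therefore receive independent uniform entries, whatever $z$ is.

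**Separation indices.** List distinct words $\omega^1,\omega^2,\dots$ in any order. For $r\ge2$, let

$$d_r=\max_{r'<r}d(\omega^r,\omega^{r'}),$$

and let $p(r)$ attain the maximum. If $d(\omega^r,\omega^{r'})<d_r$, then

$$d(\omega^r,\omega^{r'})=d(\omega^{p(r)},\omega^{r'}),$$

because $\omega^r$ and $\omega^{p(r)}$ agree before index $d_r$. By induction, the pairs among the first $r$ words have exactly the separation indices $d_2,\dots,d_r$.

A fixed set $B$ is consequently revealing for at most $|B|$ of the $n$ blocks. This proves the last claim of the lemma.

**Leak rate.** Fix $z$, and let $\omega^1,\dots,\omega^M$ be the distinct words that an algorithm reads, in order. The set first becomes revealing at the first $r$ for which $d_r$ lies in block $J$. Until then, the answers are as follows.

- The first answer is uniform and independent of $J$.
- If $d_r$ lies after block $J$, the answer repeats the answer for $\omega^{p(r)}$.
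- If $d_r$ lies before block $J$, then $\omega^r$ differs from every earlier word before index $i^*$. The answer uses a new value of $U$, so it is uniform and independent of $J$ and of the past.

Up to the moment the set becomes revealing, the interaction can thus be generated from coins independent of $J$. Each read after the first needs one three-way comparison between a block and $J$.

Fix these coins, which also determine whether $M\ge1$. A comparison has two outcomes other than equality. The first $\ell$ levels of the resulting decision tree therefore test at most $2^\ell-1$ blocks in total. Since $J$ is uniform on $4^\ell$ blocks, the set becomes revealing within the first $\ell+1$ reads with probability at most $2^{-\ell}\Pr(M\ge1)$. Hence

$$\Pr(\text{revealing})\le\mathbb E\Big[2^{-\ell}\,\mathbf 1\{M\ge1\}+\mathbf 1\{M\ge\ell+2\}\Big]\le\frac{\mathbb EM}{\ell},$$

where the last inequality holds pointwise because $2^{-\ell}\le1/\ell$. ∎

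### A.2. Proof of Corollary 7.2

Take one round of the construction in Section 7, with $\ell=2$ and $k=q$. It has $D=\Theta(q^3)$ moves, and

$$\rho^k=(1-1/q)^{2q}\ge\tfrac1{16}.$$

By Theorem 5.2, recovering the root label requires $2^q/3$ reads of $F$ in expectation.

**The graph.** The offline vertices are $(0,\mathrm{wait}(1))$ and all pairs $(t,s)$, where $1\le t\le D$ and $s$ is a controlled state.

At move $t$, one vertex $o_{t,s}$ arrives for each state $s$, in a fixed order. It is adjacent to $(t,s)$ and to every existing vertex $(t-1,s')$ such that the move from $s'$ to $s$ is allowed. A final arrival is adjacent to $(D,\mathrm{hold}(0))$ and $(D,\mathrm{hold}(y))$.

There are $H=\Theta(q^4)$ arrivals, and every degree is at most three.

**Root label 1.** Let $s_0,\dots,s_D$ be the states visited by the policy of Lemma 6.1. Match $o_{t,s_t}$ to $(t-1,s_{t-1})$, and every other $o_{t,s}$ to $(t,s)$. This leaves $(t,s_t)$ free after move $t$. The final arrival takes $(D,s_D)$, so all $H$ arrivals are matched.

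**Root label 0.** Fix the seeds, and let $\mathcal F_t$ be the exogenous information available at move $t$. Let $\phi_t(s)\in[0,1]$ be the largest conditional probability, given $\mathcal F_t$, of ending in $\mathrm{hold}(0)$ or $\mathrm{hold}(y)$ from state $s$ after move $t$. Let $\psi_t(s')$ be the maximum of $\phi_t$ over the allowed successors of $s'$. Then

$$\phi_{t-1}(s')=\mathbb E[\psi_t(s')\mid\mathcal F_{t-1}],\qquad \phi_0(\mathrm{wait}(1))\le\tfrac{15}{16},$$

where the inequality is Lemma 6.2.

Consider any fractional online policy. Define

- $p_t(s)$, the unused capacity of $(t,s)$ after move $t$, with $p_0$ the indicator of $\mathrm{wait}(1)$;
- $e_t(s)$, the unmatched fraction of $o_{t,s}$;
- $b_t(s',s)$, the fraction of $o_{t,s}$ matched to $(t-1,s')$.

These quantities satisfy

$$p_t(s)=e_t(s)+\sum_{s'}b_t(s',s),\qquad \sum_s b_t(s',s)\le p_{t-1}(s').$$

Since $b_t(s',s)$ is positive only for allowed moves,

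$$\sum_s p_t(s)\phi_t(s)\le\sum_s e_t(s)+\sum_{s'}p_{t-1}(s')\psi_t(s').$$

Taking expectations and telescoping gives

$$\mathbb E\sum_s p_D(s)\phi_D(s)\le\tfrac{15}{16}+\mathbb E\sum_{t,s}e_t(s).$$

The unmatched fraction of the final arrival is at least $1-\sum_s p_D(s)\phi_D(s)$. The expected total unmatched fraction is therefore at least $1/16$.

**Recovering the label.** The optimal value is $H$ under label $1$ and at most $H-1/16$ under label $0$, for both integral and fractional policies. Choose the largest $q$ with $\varepsilon H\le1/64$, so that $q=\Theta(\varepsilon^{-1/4})$.

An estimator with error $\varepsilon H$ recovers the label directly. For an online planner, the reward lies in $[0,H]$. By Chebyshev's inequality, its average over $O(H^2)$ simulated episodes recovers the label with probability at least $2/3$.

In both cases, the expected number $N$ of calls satisfies $O(H^2)(N+H)\ge2^q/3$. Hence $N\ge\exp(\Omega(\varepsilon^{-1/4}))$. ∎
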